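# Bilevel Nash Equilibrium Problems: Numerical Approximation with an Asymptotically Optimal Number of Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caruso, Ceparano and Morgan approximated unconstrained bilevel Nash equilibrium problems with a non-parametric lower level by a method that only compares payoffs. Their convergence theorem requires a two-player ratio-bounded game in the lower level and a potential game in the upper level. We remove these structural requirements. We assume that each payoff is convex in its player's strategy, with a continuous gradient in that strategy, that a solution exists, and that all solutions are regular. With $p$ upper-level and $q$ lower-level variables, we define a method that needs no constant of the problem and converges globally, with error at most $2^{-(1-o(1))N/(p+q)}$ after $N$ comparisons. This rate is optimal. Under a Hölder condition at the solutions, accuracy $2^{-n}$ is reached, for all large $n$, with
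$$(p+q)n+[p(p-1)+q(q-1)]\log_2 n+O(\log\log n)$$
comparisons. A lower bound for quadratic problems with scalar strategies shows that neither coefficient can be reduced.

**Keywords:** Bilevel Nash equilibrium problem, local variation method, comparison oracle, global convergence, error estimation, lower bound.

## 1 Introduction

Markets in which several leaders compete above a group of competing followers are modelled by two nested Nash equilibrium problems ([17, 12]). Let $I$ and $J$ be finite sets of leaders and followers, with Euclidean strategy spaces $X_i$ and $Y_j$. Put $X=\prod_{i\in I}X_i=\mathbb R^p$, $Y=\prod_{j\in J}Y_j=\mathbb R^q$ and $d=p+q$. All players minimize. We consider

- a lower-level game $\Omega$, with payoffs $f_j\colon Y\to\mathbb R$;
- for each $y\in Y$, an upper-level game $\Theta_y$, with payoffs $l_i(\cdot,y)\colon X\to\mathbb R$.

The problem, studied in [4] with two players per level, is
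$$(\mathrm{BNP})\quad\text{find }(\bar x,\bar y)\text{ such that }\bar y\text{ is a Nash equilibrium of }\Omega\text{ and }\bar x\text{ is a Nash equilibrium of }\Theta_{\bar y}.$$

A *comparison* asks whether a player's payoff at one profile is at most the payoff at a second profile, which differs from the first only in that player's strategy. We measure the cost of a method by its number of comparisons. Arithmetic is exact and $\log$ is the base-2 logarithm.

The closest earlier result is due to Caruso, Ceparano and Morgan [4, Theorems 4.2 and 4.3]; see also the journal version [5]. Their bilevel local variation method (BLVM) builds on [7, 8]. For ratio-bounded followers and leaders with a strongly convex potential, its error after $k$ iterations is at most $C_1\kappa^k+C_22^{-k}$. Both $\kappa<1$ and the relaxation parameter of the method depend on constants of the game. The stopping tests of one iteration already take $2d$ comparisons. Hence this estimate guarantees a factor per comparison no better than $\max\{\kappa,1/2\}^{1/(2d)}$.

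Other related results are the following. Derivative-free methods for bilevel optimization are studied in [9, 6], and a single-level reformulation of multi-leader-follower games in [11]. In [2], comparison dynamics are shown to converge almost surely to the Nash set of ordinal potential games. For one convex objective, comparison bounds polylogarithmic in the inverse accuracy appear in [13, 14, 20, 15]; they involve the condition number or at least the square of the dimension. Sign-based bisection is used for nonlinear systems in [19] and for special classes of objectives in [1]. Counting arguments show that comparison methods converge at best linearly [18].

We prove three results.

1. If (BNP) has a solution and all its solutions are regular, then under convexity and smoothness in each player's own strategy a method converges globally with factor $2^{-1/d}$ per comparison (Theorem 4.1). The assumptions are strictly weaker than those of [4], and no smaller factor is possible (Proposition 4.2).
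2. Under an additional Hölder condition, accuracy $2^{-n}$ is reached for all large $n$ with at most
$$dn+D\log n+O(\log\log n),\qquad D:=p(p-1)+q(q-1),\tag{1}$$
comparisons (Theorem 4.2).
3. For quadratic problems with scalar strategies, $dn+D\log n-O(\log\log n)$ comparisons are necessary, even for randomized methods (Theorem 4.3). When $p=q=2$, these problems belong to the class of [4].

To our knowledge, neither the attainability of $2^{-1/d}$ for such games nor the term $D\log n$ has appeared before. That term is the cost of learning how the players interact. It is reminiscent of the parameter cost in universal coding [16].

**Remark 1.1** The upper bounds are asymptotic. The constant in Theorem 4.1 and the threshold on $n$ in Theorem 4.2 depend on the problem and are not explicit. Global convergence is obtained through restarts, whose cost does not depend on the accuracy but may be exponential in $d$ or worse.

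Section 2 states the assumptions and relates them to those of [4]. Section 3 contains three auxiliary lemmas. Section 4 presents a local method (Section 4.1), the global method and its error estimations (Section 4.2), and the lower bounds (Section 4.3).

## 2 Regularity of the solutions to (BNP)

Write $z=(x,y)\in\mathbb R^d$. We denote by $\|\cdot\|$ the maximum norm and the induced matrix norm, and by $e_1,\dots,e_d$ the standard basis. For each scalar coordinate $i\in\{1,\dots,d\}$, let $g_i$ be the payoff of the player who controls it, and put $F_i=\partial g_i/\partial z_i$.

($\mathcal H_1$) Each payoff is convex and differentiable in its player's strategy, and $F=(F_1,\dots,F_d)$ is continuous.

Under ($\mathcal H_1$), the solutions to (BNP) are exactly the zeros of $F$.

**Definition 2.1** A solution $\bar z$ is *regular* if $F$ is differentiable at $\bar z$ and $F'(\bar z)$ is invertible with positive diagonal.

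($\mathcal H_2$) (BNP) has a solution, and every solution is regular.

The next assumption is needed only for Theorem 4.2.

($\mathcal H_3$) For every solution $\bar z$ there is $\theta>0$ such that $F(z)=F'(\bar z)(z-\bar z)+O(\|z-\bar z\|^{1+\theta})$ as $z\to\bar z$.

Given a regular solution $\bar z$, let $\Lambda$ be the diagonal part of $F'(\bar z)$ and set
$$G=\Lambda^{-1}F,\qquad \bar A=\Lambda^{-1}F'(\bar z),\qquad K=\max\{\|\bar A\|,\|\bar A^{-1}\|\}\ge1.\tag{2}$$
The matrix $\bar A$ has unit diagonal. It is block upper triangular, because the followers' payoffs do not depend on $x$.

We now recall the hypotheses of [4, Theorem 4.2], in which norms are Euclidean.

($\mathcal S$) There are two leaders and two followers, and the following conditions hold.

- Each $f_j$ is $C^2$ and strongly convex in $y_j$, uniformly in $y_{-j}$. The matrices $R_j=[\nabla^2_{y_jy_j}f_j]^{-1}\nabla^2_{y_jy_{-j}}f_j$ have norms with finite supremum $\lambda_j$.
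- There are $\alpha,\beta$ such that $\alpha\le v^TR_1(y_1',y_2)R_2(y_1'',y_2)v\le\beta$ for all unit vectors $v$ and all $y_1',y_1'',y_2$. Moreover, $\alpha>1$ or $\min\{\beta,\lambda_1\lambda_2\}<1$.
- The games $\Theta_y$ have a potential $P(\cdot,y)$. The function $P$ is $C^2$ and strongly convex in $x$, uniformly in $y$, and $[\nabla^2_{xx}P]^{-1}\nabla^2_{xy}P$ is bounded.
- The Hessians $\nabla^2_{y_jy_j}f_j$ and $\nabla^2_{xx}P$ are bounded.

**Proposition 2.1.** *Assumption ($\mathcal S$) implies ($\mathcal H_1$) and ($\mathcal H_2$). It also implies ($\mathcal H_3$) if the second derivatives of $f_1,f_2,P$ are locally Hölder continuous.*

*Proof.* We have $F=(\nabla_xP,\nabla_{y_1}f_1,\nabla_{y_2}f_2)$, and the assertions on ($\mathcal H_1$) and ($\mathcal H_3$) follow. By [4, Theorem 2.1], under ($\mathcal S$) there is a unique solution $\bar z$. Strong convexity makes the diagonal of $F'(\bar z)$ positive. At $\bar z$,
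$$\det F'=\det\nabla^2_{xx}P\cdot\det\nabla^2_{y_1y_1}f_1\cdot\det\nabla^2_{y_2y_2}f_2\cdot\det(\mathrm{Id}-R_1R_2).$$
If this vanished, then $R_1R_2v=v$ for some unit vector $v$. That gives $\alpha\le1\le\min\{\beta,\lambda_1\lambda_2\}$, contrary to ($\mathcal S$). $\square$

The converse fails in both levels.

**Example 2.1** Let $X_1=X_2=\mathbb R$, $Y_1=Y_2=\mathbb R^2$, $T=\operatorname{diag}(0,2)$ and
$$f_1=\|y_1-Ty_2\|_2^2,\quad f_2=\|y_2-y_1\|_2^2,\quad l_1=(x_1-x_2-y_{1,1})^2,\quad l_2=(x_1+x_2)^2.$$
Then $F$ is linear and invertible with positive diagonal, so ($\mathcal H_1$)–($\mathcal H_3$) hold. The leaders have no potential, since their mixed derivatives are $-2$ and $2$. The followers' composite best response is $T$. Its affine relaxations $\delta\,\mathrm{Id}+(1-\delta)T$, on which BLVM relies, have eigenvalues $\delta$ and $2-\delta$. None of them is a contraction.

## 3 Preliminary results for the approximation

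Adapting the notion of stable point in [8], we call $z$ *$\rho$-stable* if $g_i(z)\le g_i(z\pm\rho e_i)$ for every $i$. This can be tested with $2d$ comparisons.

**Lemma 3.1.** *Assume ($\mathcal H_1$).*

*(i) If $z_k$ is $\rho_k$-stable, $z_k\to z$ and $\rho_k\to0$, then $z$ solves (BNP).*

*(ii) For each regular solution $\bar z$ there is $\delta>0$ such that, whenever $0<\rho\le\delta$ and $\|z-\bar z\|\le\delta$,*
$$\|z-\bar z\|\le\frac{\rho}{4K}\ \Longrightarrow\ z\text{ is }\rho\text{-stable}\ \Longrightarrow\ \|z-\bar z\|\le2K\rho.$$

*Proof.* If $z$ is $\rho$-stable, then $t\mapsto g_i(z+te_i)$ attains its minimum over $[-\rho,\rho]$ at an interior point. So $F_i(z+t_ie_i)=0$ for some $|t_i|\le\rho$, and (i) follows by continuity.

For (ii), choose $\delta$ such that $\|G(v)-\bar A(v-\bar z)\|\le\|v-\bar z\|/(8K)$ for $\|v-\bar z\|\le2\delta$. If $z$ is $\rho$-stable, the zeros just found give
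$$\frac{\|z-\bar z\|}{K}\le\|\bar A(z-\bar z)\|\le\rho+\frac{\|z-\bar z\|+\rho}{8K}.$$
Hence $\|z-\bar z\|\le2K\rho$.

If $\|z-\bar z\|\le\rho/(4K)$, then $\pm G_i(z\pm te_i)\ge t-\rho/4-\rho/4$ for $t\in[0,\rho]$. Integration over $[0,\rho]$ gives $g_i(z\pm\rho e_i)\ge g_i(z)$. $\square$

For $h>0$, let $\sigma_i(v,h)=1$ if $g_i(v)\le g_i(v+he_i)$, and $\sigma_i(v,h)=-1$ otherwise. Each component of $\sigma(v,h)$ costs one comparison.

In the next lemma and in Proposition 4.1, $\bar A$ may be any matrix with unit diagonal, $c$ any point, and each $G_i$ any positive constant multiple of $F_i$. Both statements also apply to the single games $\Omega$ and $\Theta_y$, with $d$ replaced by $q$ and $p$.

**Lemma 3.2.** *Assume ($\mathcal H_1$), and let $\eta,s>0$ satisfy*
$$\|G(v)-\bar A(v-c)\|\le\eta s\quad\text{whenever }\|v-c\|\le s.\tag{3}$$
*If $\|v-c\|+h\le s$, then $\sigma_i(v,h)\,(\bar A(v-c))_i\ge-h-\eta s$ for every $i$.*

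*Proof.* By the Mean Value Theorem, $\sigma_i(v,h)G_i(v+te_i)\ge0$ for some $t\in\,]0,h[$. By (3), $G_i(v+te_i)$ differs from $(\bar A(v-c))_i+t$ by at most $\eta s$. $\square$

The last lemma serves the lower bound. It is a form of the classical fact that porous sets are small. All squares and rectangles have sides parallel to the axes.

**Lemma 3.3.** *Let $n\ge32$ be an integer, $32/n\le\gamma\le1$, and $Z\subseteq\mathbb R^2$ measurable. Suppose that every open square of side $h\in[n2^{-n},1]$ contains an open rectangle disjoint from $Z$, with sides $\gamma h/8$ and $h/4$ in either order. Then the area of $Z$ in any unit square is at most $\exp(-\gamma n/(256\log n))$.*

*Proof.* Divide a square of side $h$ into $n^2$ equal squares. The rectangle contains the interiors of at least
$$(\gamma n/8-2)(n/4-2)\ge\gamma n^2/128$$
of them. Discard these and repeat on the others. Starting from side 1, this can be done $k=\lfloor n/\log n\rfloor$ times, since $n^{-(k-1)}\ge n2^{-n}$. The remaining area is at most $(1-\gamma/128)^k$, and $k\ge n/(2\log n)$. $\square$

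## 4 Numerical approximation

### 4.1 The calibrated variation method CVM

Near a regular solution, a local variation in coordinate $i$ reveals approximately the sign of $(\bar A(z-\bar z))_i$. If $\bar A$ were known, $d$ comparisons would therefore halve a box containing $\bar A(z-\bar z)$. Algorithm 1 first estimates $\bar A$ and then halves the box, enlarging it slightly to absorb the errors.

The ingredients have precedents. Coordinatewise roots found by bisection are used in [10], slopes are estimated by bisection in [20], and shrinking quantization regions are standard in control [3].

---

**Algorithm 1: Calibrated Variation Method, $\mathrm{CVM}(z,r,m,L)$**

**Data:** Point $z$, radius $r>0$, integers $m,L\ge1$. Put $\eta=1/(m^4L)$.

**Result:** A refined point.

1. For each $i$ and each $w\in\{z\}\cup\{z+re_j:j\ne i\}$, halve the interval $[-mr,mr]$ exactly $\lceil\log(1/\eta)\rceil$ times. At a midpoint $t$, keep the left half if $\sigma_i(w+te_i,\eta r)=1$, and the right half otherwise. Call $t_i(w)$ the midpoint of the last interval.
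2. Set $A_{ii}=1$ and $A_{ij}=[t_i(z)-t_i(z+re_j)]/r$ for $j\neq i$. If $A$ is singular, return $z$.
3. Set $z_0=z+A^{-1}(t_i(z))_{i=1}^d$ and $r_0=r/L$.
4. For $k=0,\dots,L-1$, set
$$z_{k+1}=z_k-\frac{r_k}{2}A^{-1}\sigma(z_k,\eta r_k),\qquad r_{k+1}=\Big(1+\frac1L\Big)\frac{r_k}{2}.$$
5. Return $z_L$.

---

On every input, the number of comparisons is at most
$$dL+d^2\lceil\log(m^4L)\rceil.\tag{4}$$

**Proposition 4.1.** *Assume ($\mathcal H_1$). Let $\|\bar A\|,\|\bar A^{-1}\|\le K$, $m\ge\max\{12d,4K\}$ and $\|z-c\|\le r$. Put*
$$r'=\frac{m\,r}{L\,2^{L}}.$$
*If (3) holds with $\eta=1/(m^4L)$ for every $s\in[r',2mr]$, then the output of Algorithm 1 is within $r'$ of $c$.*

*Proof.* We first analyze the calibration. For $w$ as in line 1, put $t_i^*(w)=-(\bar A(w-c))_i$, so that $|t_i^*(w)|\le2Kr\le mr$. Every midpoint $t$ satisfies $\|w+te_i-c\|+\eta r\le2mr$. Lemma 3.2 with $s=2mr$ gives
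$$\sigma_i(w+te_i,\eta r)\,(t-t_i^*(w))\ge-3m\eta r.$$
So $t_i^*(w)$ stays within $3m\eta r$ of the current interval. The last interval has half-length at most $m\eta r$, whence
$$|t_i(w)-t_i^*(w)|\le4m\eta r.\tag{5}$$
Since $t_i^*(z)-t_i^*(z+re_j)=r\bar A_{ij}$, we get $\|A-\bar A\|\le8dm\eta\le1/(2K)$. Thus $A$ is invertible and $\|A^{-1}\|\le2K\le m$. The matrix $B=\bar AA^{-1}-\mathrm{Id}$ then satisfies
$$\|B\|\le8dm^2\eta.\tag{6}$$

Next we show by induction that $u_k=\bar A(z_k-c)$ satisfies $\|u_k\|\le r_k$. We have $u_0=(t_i(z)-t_i^*(z))_i+B\,(t_i(z))_i$. By (5) and (6),
$$\|u_0\|\le4m\eta r+8dm^3\eta r\le m^4\eta r=r_0.$$

Suppose $\|u_k\|\le r_k$ with $k<L$. Then $\|z_k-c\|+\eta r_k\le mr_k$, and $mr_k\in[r',2mr]$. Write $\sigma=\sigma(z_k,\eta r_k)$. Lemma 3.2 with $s=mr_k$ gives
$$-2m\eta r_k\le\sigma_iu_{k,i}\le r_k\quad\text{for every }i.$$
Hence $\|u_k-r_k\sigma/2\|\le r_k/2+2m\eta r_k$. As $u_{k+1}=u_k-\frac{r_k}{2}(\mathrm{Id}+B)\sigma$, we obtain
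$$\|u_{k+1}\|\le\frac{r_k}{2}\,(1+4m\eta+8dm^2\eta)\le r_{k+1}.$$

Finally, $\|z_L-c\|\le Kr_L\le3Kr/(L2^L)\le r'$. $\square$

### 4.2 The bilevel calibrated variation method BCVM

We know neither $K$ nor the size of the region where (3) holds. Algorithm 2 adapts to both by testing each output of CVM for stability.

It uses a sequence of *seeds* $(\zeta_s,\rho_s)\in\mathbb R^d\times\,]0,+\infty[$, each computed only when needed and with finitely many comparisons. The sequence is *admissible* if there are a solution $\bar z$ and a subsequence along which $\rho_s\to0$ and $\|\zeta_s-\bar z\|\le\rho_s$. Two choices are available.

- Take any initial pair, followed by an enumeration of the pairs with rational entries. This is admissible whenever a solution exists, and it uses no information on the problem.
- Under ($\mathcal S$), take the $s$-th iterate of BLVM and $\rho_s=1/s$. This is admissible by the estimate of [4, Theorem 4.3] recalled in Section 1.

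---

**Algorithm 2: Bilevel Calibrated Variation Method (BCVM)**

**Data:** A sequence of seeds.

**Result:** Approximations $z$ of a solution to (BNP).

Set $(z,\rho)=(\zeta_1,\rho_1)$. For each *stage* $k=1,2,\dots$ do the following.

1. Set $m=k$.
2. While $m\ge1$ and this stage has had fewer than $k^5$ successes, perform a *trial of order $m$*:
   - compute $z'=\mathrm{CVM}(z,m\rho,m,m^3)$ and $\rho'=2^{-m^3}\rho$;
   - if $\|z'-z\|\le\sqrt\rho$ and $z'$ is $\rho'$-stable, replace $(z,\rho)$ by $(z',\rho')$ (*success*);
   - otherwise replace $m$ by $m-1$ (*failure*).
3. If $m=0$, replace $(z,\rho)$ by the next seed (*restart*).

---

Let $z^N$ be the value of $z$ when comparison number $N+1$ is requested. All comparisons are counted, including those spent on seeds and on failures.

**Theorem 4.1.** *Assume ($\mathcal H_1$)–($\mathcal H_2$) and let the seeds be admissible. Then $(z^N)_N$ converges to a solution $\bar z$ of (BNP). For every $\tau>2^{-1/d}$ there is $C>0$ such that*
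$$\|z^N-\bar z\|\le C\tau^N\quad\text{for every }N.$$

*Proof.* We start with two observations.

(a) Each success at least halves $\rho$. So, from a state $(z,\rho)$ until the next restart, the point travels a total distance of at most $\sqrt\rho\sum_{j\ge0}2^{-j/2}\le4\sqrt\rho$.

(b) Let $\bar z$ be a solution, with $K$ as in (2), and fix an integer $M\ge\max\{12d,4K\}$. If $\rho$ is small enough and $\|z-\bar z\|\le2K\rho$, then a trial of order $M$ succeeds. Indeed, by differentiability, for small $\rho$ condition (3) holds with $c=\bar z$ and $\eta=M^{-7}$ for all $s\le2M^2\rho$. Proposition 4.1 gives $\|z'-\bar z\|\le\rho'/M\le\rho'/(4K)$. So $z'$ is $\rho'$-stable by Lemma 3.1(ii). Also $\|z'-z\|\le(2K+1)\rho\le\sqrt\rho$.

1\. *There are finitely many restarts.* Otherwise every seed is used. Take $\bar z$ as in the definition of admissibility and $M$ as in (b). Choose $s\ge M$ with $\|\zeta_s-\bar z\|\le\rho_s$ and $\rho_s$ small. This seed is first used in a stage $k\ge s\ge M$.

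By (a), until the next restart the point stays within $\rho_s+4\sqrt{\rho_s}$ of $\bar z$. Each state is either the seed or a $\rho$-stable point with $\rho\le\rho_s$. By Lemma 3.1(ii), every such state satisfies $\|z-\bar z\|\le2K\rho$. By (b), the order never drops below $M$. So no further restart occurs, a contradiction.

2\. *Convergence.* After the last restart, stage $k$ has exactly $k^5$ successes. Thus $\rho\to0$, and by (a) the points converge. By Lemma 3.1(i) the limit is a solution, which we now call $\bar z$. By Lemma 3.1(ii), eventually
$$\|z-\bar z\|\le2K\rho.\tag{7}$$
By (b), for each large $M$, all trials in sufficiently late stages have order at least $M$. Hence the orders of the trials tend to infinity.

3\. *Number of comparisons.* Suppose that comparison $N+1$ is requested in stage $k$, and let $b=\log(1/\rho)$ at that moment. By (4), a trial of order $m$ costs at most
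$$dm^3+d^2\lceil7\log m\rceil+2d=(d+o(1))\,m^3.$$
A success increases $b$ by $m^3$. Since the orders tend to infinity, the completed successes cost at most $(d+o(1))b$ in total.

Stage $j$ has at most one failure of each order $m\le j$. So the failures and the trial in progress cost $O(k^5)$. The seeds cost $O(1)$. On the other hand, $b\ge\sum_{j<k}j^5-O(1)$, so $k^5=o(b)$.

Therefore $N\le(d+o(1))b$, and (7) gives $\|z^N-\bar z\|\le2K\,2^{-N/(d+o(1))}$. $\square$

By Proposition 2.1, Theorem 4.1 covers every problem treated in [4, Theorems 4.2 and 4.3]. Asymptotically it guarantees at least twice as many correct digits per comparison, and the ratio is unbounded as $\kappa\to1$.

When the accuracy is prescribed, most of the work can be done with one calibration per level.

---

**Algorithm 3: BCVM with prescribed accuracy $2^{-n}$**

**Data:** A sequence of seeds and a large integer $n$. Put
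$$m=\lceil\log\log n\rceil,\qquad a=m+m^2+4^m,\qquad L_*=n-a-\lfloor\log n\rfloor+m.$$

**Result:** The point $(\hat x,\hat y)$.

1. Run Algorithm 2 for $2dm$ comparisons and set $z=z^{2dm}$.
2. Replace $z$ by $\mathrm{CVM}(z,2^{-m},m,m^2)$.
3. Set $(x,y)=\mathrm{CVM}(z,2^{-m-m^2},m,4^m)$.
4. In the game $\Omega$, compute $\hat y=\mathrm{CVM}(y,2^{-a},m,L_*)$.
5. In the game $\Theta_{\hat y}$, compute $\hat x=\mathrm{CVM}(x,2^{1-a},m,L_*)$.

---

**Theorem 4.2.** *Assume ($\mathcal H_1$)–($\mathcal H_3$), fix an admissible sequence of seeds, and let $\bar z$ be the solution given by Theorem 4.1. For all sufficiently large $n$, Algorithm 3 returns a point within $2^{-n}$ of $\bar z$ and uses at most*
$$dn+D\log n+O(d^2\log\log n)$$
*comparisons, where $D$ is defined in (1) and the implied constant is absolute.*

*Proof.* Throughout, $n$ is large. In particular $m\ge\max\{12d,4K\}$. Since $(\log n)^2\le4^m\le4(\log n)^2$, we also have $n/2\le L_*\le n$.

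In each of lines 2–5, the radius $r$ and length $L$ passed to CVM satisfy
$$(mr)^\theta m^4L\to0\quad\text{as }n\to\infty.\tag{8}$$
For lines 2 and 3 this is immediate. For lines 4 and 5 it follows from $a\ge(\log n)^2$. By (8), a bound $O(s^{1+\theta})$ on the left side of (3), with a constant independent of $n$, implies (3) when $s\le2mr$.

1\. *Lines 1–3.* By Theorem 4.1, the error after line 1 is at most $2^{-m}$. By ($\mathcal H_3$) and (8), Proposition 4.1 applies twice with $c=\bar z$. The error is at most $2^{-m-m^2}$ after line 2 and at most $2^{-a}$ after line 3.

2\. *The lower level.* As $\bar A$ is block triangular, its diagonal blocks $\bar A_{xx},\bar A_{yy}$ and their inverses have norm at most $K$. Apply Proposition 4.1 to $\Omega$, with matrix $\bar A_{yy}$ and centre $\bar y$. It gives
$$\|\hat y-\bar y\|\le r_*:=\frac{m\,2^{-a-L_*}}{L_*}\le2m\,2^{-m}\,2^{-n}.$$

3\. *The upper level.* Put $c=\bar x-\bar A_{xx}^{-1}\bar A_{xy}(\hat y-\bar y)$. Then $\|c-\bar x\|\le K^2r_*$, so $\|x-c\|\le2^{1-a}$. Moreover, $\bar A_{xx}(v-c)$ is exactly the upper-level part of $\bar A((v,\hat y)-\bar z)$.

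Let $2r_*\le s\le4m2^{-a}$ and $\|v-c\|\le s$. Then $\|(v,\hat y)-\bar z\|\le2K^2s$. So ($\mathcal H_3$) and (8) give (3) for $\Theta_{\hat y}$, with matrix $\bar A_{xx}$ and centre $c$. By Proposition 4.1, $\|\hat x-c\|\le2r_*$. The final error is thus at most $(2+K^2)r_*\le2^{-n}$.

4\. *Number of comparisons.* By (4), lines 1–3 cost at most $da+O(d^2m)$. Lines 4 and 5 cost at most
$$dL_*+(p^2+q^2)\log n+O(d^2m).$$
The sum is $dn+(p^2+q^2-d)\log n+O(d^2m)$, and $p^2+q^2-d=D$. $\square$

### 4.3 Optimality of the error estimations

The optimality of the factor $2^{-1/d}$ follows from the usual counting argument (compare [18]). The *translate* of a problem by $w\in\mathbb R^d$ is obtained by composing all payoffs with $z\mapsto z-w$. Translation preserves all the assumptions of Section 2.

**Proposition 4.2.** *Fix a problem with a solution $\bar z$, and a deterministic method whose estimate $z^N$ depends only on the first $N$ answers. For almost every $w$, on the translate by $w$,*
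$$\liminf_{N\to\infty}\|z^N-(\bar z+w)\|^{1/N}\ge2^{-1/d}.$$

*Proof.* The estimate $z^N$ takes at most $2^N$ values. So the set of $w$ with $\|z^N-\bar z-w\|\le\tau^N$ is contained in a set of measure at most $2^N(2\tau^N)^d$. These bounds are summable for $\tau<2^{-1/d}$. Apply the Borel–Cantelli lemma along a sequence $\tau\uparrow2^{-1/d}$. $\square$

Counting alone does not detect the term $D\log n$. To obtain it, consider $p$ leaders and $q$ followers with scalar strategies. Let $\mathcal M$ be the set of block diagonal matrices with blocks of sizes $p$ and $q$, unit diagonal, and the other $D$ entries of the blocks in $]0,1/(4d)[$. For $A\in\mathcal M$ and $w\in\mathbb R^d$, define the problem $\mathcal Q(A,w)$ by
$$g_i(z)=\big((A(z-w))_i\big)^2,\qquad i=1,\dots,d.$$
Since $\|A-\mathrm{Id}\|\le1/4$, it satisfies ($\mathcal H_1$)–($\mathcal H_3$), and its only solution is $w$.

**Theorem 4.3.** *Let $(A,w)$ be uniformly distributed on $\mathcal M\times[0,1]^d$ and let $n\ge2$ be an integer. Suppose that a method, possibly randomized, makes at most $N$ comparisons on $\mathcal Q(A,w)$ and returns a point within $2^{-n}$ of $w$ with probability $\pi$. Then*
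$$\pi^2\le C\,2^{N-dn}\,n^{-D}(\log n)^{4D},$$
*where $C$ depends only on $p$ and $q$. In particular, $\pi\ge1/2$ requires $N\ge dn+D\log n-4D\log\log n-O(1)$.*

*Proof.* By averaging over the random choices, we may assume that the method is deterministic. We regard it as a binary tree of depth at most $N$, defined for all sequences of answers, with an output $z_\omega$ at each leaf $\omega$. Comparisons of a profile with itself can be removed.

Consider a node where player $i$ compares $z'$ with $z'+\xi e_i$, $\xi\ne0$, and let $v$ be the midpoint of the two profiles. Then
$$g_i(z'+\xi e_i)-g_i(z')=2\xi\,(A(v-w))_i.\tag{9}$$
The answer says whether this number is nonnegative.

1\. *Reduction to pairs of matrices.* Let $\mu$ be the uniform probability on $\mathcal M$. Put
$$W_\omega=\{w\in[0,1]^d:\|w-z_\omega\|\le2^{-n}\},\qquad S_\omega(w)=\{A\in\mathcal M:\mathcal Q(A,w)\text{ leads to }\omega\}.$$
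Then $\pi=\sum_\omega\int_{W_\omega}\mu(S_\omega(w))\,dw$ and $\sum_\omega\operatorname{vol}W_\omega\le2^{N+d-dn}$.

Let $E(A',A'')$ be the set of $w$ such that $\mathcal Q(A',w)$ and $\mathcal Q(A'',w)$ lead to the same leaf $\omega$ and $w\in W_\omega$. By the Cauchy–Schwarz inequality and Fubini's theorem,
$$\pi^2\le2^{N+d-dn}\sum_\omega\int_{W_\omega}\mu(S_\omega(w))^2dw=2^{N+d-dn}\iint\operatorname{vol}E(A',A'')\,d\mu(A')\,d\mu(A'').\tag{10}$$
It suffices to show that the double integral is $O(n^{-D}(\log n)^{4D})$. It is at most 1, so we may assume that $D>0$ and $n$ is large.

2\. *Consequences of equal answers.* Fix $A',A''$, write $E=E(A',A'')$ and put
$$A=\frac{A'+A''}{2},\qquad\Delta=\frac{A'-A''}{2},\qquad\Xi=\Delta A^{-1}.$$
Note that $\|A^{-1}-\mathrm{Id}\|\le1/3$ and $\|\Xi\|\le1$.

Let $w\in E$. Since (9) is linear in the matrix, $\mathcal Q(A,w)$ follows the same path as $\mathcal Q(A',w)$ and $\mathcal Q(A'',w)$. At a node of this path with player $i$ and midpoint $v$, the product of $(A'(v-w))_i$ and $(A''(v-w))_i$ is nonnegative. Equivalently, $|(\Delta(v-w))_i|\le|(A(v-w))_i|$. With $u=Aw$ and $b=Av$, this implies
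$$\Big|\sum_{k\ne i}\Xi_{ik}(b_k-u_k)\Big|\le2\,|b_i-u_i|.\tag{11}$$

3\. *The set $E$ is small for most pairs.* Put $\gamma_n=(\log n)^3/n$, and suppose that
$$\gamma:=|\Xi_{ij}\Xi_{ji}|^{1/2}\ge\gamma_n\quad\text{for some }i\ne j.\tag{12}$$
Then $32/n\le\gamma\le1$. Fix the coordinates $u_k$ with $k\notin\{i,j\}$, and use the planar coordinates
$$s=u_i/|\Xi_{ij}|^{1/2},\qquad t=u_j/|\Xi_{ji}|^{1/2}.$$
Let $Z$ be the corresponding section of $AE$.

At a node of player $i$, the answer for $\mathcal Q(A,w)$ depends only on the sign of $s-s_0$, and (11) becomes
$$\gamma\,|t-t_0|\le2\,|s-s_0|.\tag{13}$$
Here $s_0,t_0$ depend only on the node, once $A',A''$ and the other coordinates are fixed. We call $\{s=s_0\}$ the line of the node. For player $j$ the roles of $s$ and $t$ are exchanged. At all other nodes the answer does not depend on $(s,t)$.

We verify the hypothesis of Lemma 3.3. Let $\Sigma$ be an open square of side $h\in[n2^{-n},1]$. Its points, regarded as problems $\mathcal Q(A,A^{-1}u)$, follow a common path until they reach either a leaf or a node whose line meets $\Sigma$.

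- *They reach a leaf $\omega$.* On $Z\cap\Sigma$ we have $\|u-Az_\omega\|\le2\cdot2^{-n}$. Since $|\Xi_{ij}|^{1/2}\ge\gamma$, this confines $s$ to an interval of length at most $4\cdot2^{-n}/\gamma\le h/2$. So a strip of width $h/4$ in $\Sigma$ misses $Z$, and it contains the required rectangle.
- *They reach a node whose line meets $\Sigma$.* By symmetry, assume that it is a node of player $i$. Every point of $Z\cap\Sigma$ satisfies (13). The $t$-range of $\Sigma$ contains an open interval of length $h/4$ on which $|t-t_0|\ge h/4$. Its $s$-range contains an open interval of length $\gamma h/8$ with endpoint $s_0$. On their product, $2|s-s_0|<\gamma h/4\le\gamma|t-t_0|$. So this rectangle misses $Z$.

Since $AE\subseteq[0,2]^d$, the set $Z$ is covered by at most $9/\gamma$ unit squares. Returning to $(u_i,u_j)$ multiplies areas by $\gamma$. Apply Lemma 3.3, integrate over the other coordinates, and use $|\det A|\ge(3/4)^d$. Under (12) we obtain
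$$\operatorname{vol}E=O\big(\exp(-(\log n)^2/256)\big)=O(n^{-D}),\tag{14}$$
with constants depending only on $p$ and $q$.

4\. *The remaining pairs are rare.* The change of variables $(A',A'')\mapsto(A,\Delta)$ is linear and invertible in the free entries. So $(A,\Delta)$ has a bounded density, with $A\in\mathcal M$.

Fix $A$. The map sending $\Delta$ to the off-diagonal part of $\Delta A^{-1}$ is linear on the $D$-dimensional space of block diagonal matrices with zero diagonal. It differs from the identity by at most $1/3$ in operator norm. Its determinant therefore has modulus at least $(2/3)^D$.

If (12) fails, each of the $D/2$ pairs $(\Xi_{ij},\Xi_{ji})$ inside the blocks lies in the set
$$\{(\xi,\xi')\in[-1,1]^2:|\xi\xi'|<\gamma_n^2\}.$$
This set has area $4\gamma_n^2(1+\ln\gamma_n^{-2})=O((\log n)^7/n^2)$. Hence (12) fails with probability $O(n^{-D}(\log n)^{7D/2})$.

Use $\operatorname{vol}E\le1$ for these pairs and (14) for the others. This gives the required bound on the double integral in (10). $\square$

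**Remark 4.1** Theorem 4.3 also excludes improvements that hold only beyond a problem-dependent threshold, as Theorem 4.2 does. With at most $dn+D\log n-(4D+1)\log\log n$ comparisons, the success probability tends to zero. By Fatou's lemma, deterministic methods with these budgets succeed for all large $n$ only on a null set of pairs $(A,w)$.

**Remark 4.2** For $p=q=2$ the lower bound holds inside the class of [4]. Divide the leaders' payoffs by $A_{12}$ and $A_{21}$ respectively, which changes no comparison. With $\tilde x_i=x_i-w_i$, the leaders then have the strongly convex potential
$$\tilde x_1^2/A_{12}+2\tilde x_1\tilde x_2+\tilde x_2^2/A_{21}.$$
For the followers, $\alpha=\beta=\lambda_1\lambda_2=A_{34}A_{43}<1$. So ($\mathcal S$) holds. For problems satisfying ($\mathcal S$), with scalar strategies and locally Hölder second derivatives, the optimal asymptotic count is therefore $4n+4\log n+O(\log\log n)$.

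**Remark 4.3** The leading coefficient $d$ is optimal for every division of the variables among the players, by Proposition 4.2. The coefficient $D$ is always sufficient, and it is optimal among bounds that depend only on $p$ and $q$. We have proved it necessary only for scalar strategies. When a player controls several coordinates, the symmetry of that player's Hessian may permit a smaller second coefficient.
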